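# CENTER, THEN CANCEL: A SHORT PROOF OF WITHIN-PHASE STATIONARITY FOR FEDERATED SAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated sharpness-aware minimization (SAM) lets heterogeneous clients take several perturbed gradient steps between communications. For the recent `FalOTS` optimizer, stationarity is known with exact gradients and with mini-batch reuse, the latter for both virtual averages and server models. Each of these three guarantees rests on its own recursive bound for client drift. We give one proof of all three that needs no such bound. We remove from each local direction an offset that vanishes under aggregation, and then complete the square client by client. The resulting negative term cancels the cost of local movement, so the proof reduces to adding two inequalities. Under the original assumptions, it also doubles the admissible step size and matches or improves every constant.

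## 1 INTRODUCTION

Federated learning saves communication by letting clients train locally before their models are averaged (McMahan et al., 2017). In federated SAM, each local gradient is evaluated at a perturbed parameter (Foret et al., 2021; Qu et al., 2022). `FalOTS` (Anonymous, 2026) is a method of this kind for federated active learning. Its two theorems and their corollary bound the average squared gradient during a phase in which the labeled data are fixed. Theorem 6 treats exact gradients, Theorem 11 treats virtual averages under mini-batch reuse, and Corollary 12 treats the corresponding server models.[^1]

The main obstacle in these results is client drift. The distance between local models depends on their gradients, which in turn depend on that distance. The usual remedy is to derive an inequality with drift on both sides, solve it, and insert the solution into a descent estimate. We ask whether this stage can be omitted without strengthening the assumptions.

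In this paper, we show that it can. Our contributions are the following:

1. We identify a centered local direction whose squared norm both controls local movement and appears with a favorable sign in the descent inequality (Secs. 2–3).
2. We derive Theorems 6 and 11 and Corollary 12 of Anonymous (2026) from a single cancellation, using none of that paper's lemmas (Sec. 4).
3. We compare the argument and its constants with earlier analyses (Sec. 5).

[^1]: Result and equation numbers refer to the conference submission. In the arXiv version, the last two results are Theorem 12 and Corollary 13. The paper's separate one-step comparison with SAM is reproved in Appx. B.

## 2 REVISITING CLIENT-DRIFT ANALYSES

This section describes the algorithm, reviews how drift is usually handled, and motivates our approach.

### 2.1 Preliminaries

**Federated updates.** There are $K$ clients with objectives $L_k:\mathbb R^P\to\mathbb R$ and weights $q_k>0$ summing to one. Let $L=\sum_kq_kL_k$ and $q_2=\sum_kq_k^2$. Training runs for $R\ge1$ rounds of $J\ge1$ local steps, with learning rate $\eta>0$ and $\tau=\eta J$. Writing $g_k(\cdot\,;\xi)$ for the gradient on mini-batch $\xi$, round $r$ is

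$$
\begin{aligned}
\theta^r_{k,0}&=\theta_r, &\qquad h^r_{k,j}&=g_k(\theta^r_{k,j}+\epsilon^r_{k,j};\xi^r_{k,j}),\\
\theta^r_{k,j+1}&=\theta^r_{k,j}-\eta h^r_{k,j}, & \theta_{r+1}&=\textstyle\sum_kq_k\theta^r_{k,J}.
\end{aligned}\tag{1}
$$

The virtual average $\bar\theta_{r,j}=\sum_kq_k\theta^r_{k,j}$ runs from $\theta_r$ at $j=0$ to $\theta_{r+1}$ at $j=J$.

**Perturbations.** `FalOTS` takes $\epsilon=\rho\widehat g+\rho u$ with $\rho\ge0$. Here $\widehat g$ is the normalized mini-batch gradient, and $u$ is the normalized component of a class-reweighted gradient orthogonal to $\widehat g$. A zero vector is normalized to zero. Orthogonality gives

$$
\|\epsilon^r_{k,j}\|^2\le2\rho^2. \tag{2}
$$

We allow any perturbation that satisfies Eq. 2 and depends measurably on the past and the current mini-batch.

### 2.2 Limitations of Existing Arguments

The closest analyses form two families (Tab. 1). 1) The *recursive family* accommodates different client objectives by proving a separate drift estimate. This requires unrolling a recursion (Karimireddy et al., 2020) or solving an inequality that bounds drift in terms of itself (Yu et al., 2019; Anonymous, 2026). 2) The *cancellation family* pays for drift with negative squared local gradients in the descent inequality (Zhou & Cong, 2018; Wang & Joshi, 2018). This route is more direct, but these arguments take all clients to have the same objective.

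Table 1: Overview of nonconvex analyses. *Heterogeneous*: client objectives may differ; *Same batch*: perturbations may depend on the descent batch; *Direct*: no drift recursion is solved.

| Analysis | Heterogeneous | Same batch | Direct |
|---|:-:|:-:|:-:|
| Yu et al. (2019); Karimireddy et al. (2020) | ✓ | × | × |
| Anonymous (2026) | ✓ | ✓ | × |
| Zhou & Cong (2018); Wang & Joshi (2018) | × | × | ✓ |
| This paper | ✓ | ✓ | ✓ |

**Motivation.** Let $G$ be the global gradient and let $w_k$ be the local gradients, with weighted mean $\bar w$. Descent is governed by $\langle G,\bar w\rangle$. Completing the square after averaging produces $-\|\bar w\|^2$, which cannot control clients moving in opposite directions. Completing it before averaging produces the useful term $-\sum_kq_k\|w_k\|^2$. However, it also produces the error $\sum_kq_k\|w_k-G\|^2$, which persists even when all local models coincide.

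Subtracting offsets of weighted mean zero from the $w_k$ leaves $\langle G,\bar w\rangle$ unchanged. We use this freedom to remove the persistent error before completing the square.

## 3 METHODOLOGY

We first state the hypotheses, which are Assumptions 2–4 of Anonymous (2026) (Sec. 3.1). We then construct the centered direction (Sec. 3.2).

### 3.1 Assumptions

**Assumption 1** (Smooth objectives)**.** Every $L_k$ has a $\Lambda$-Lipschitz gradient, where $\Lambda>0$, and $L\ge L^\star>-\infty$.

**Assumption 2** (Gradient dissimilarity)**.** For every $\theta$, we have $\sum_kq_k\|\nabla L_k(\theta)-\nabla L(\theta)\|^2\le\zeta^2$.

**Assumption 3** (Mini-batch gradients)**.** The oracle is measurable, and $g_k(\cdot\,;\xi^r_{k,j})$ is almost surely $\Lambda$-Lipschitz. Let $\mathcal F_{r,j}$ be the history before the draws at step $(r,j)$. The noises $z^r_{k,j}=g_k(\theta^r_{k,j};\xi^r_{k,j})-\nabla L_k(\theta^r_{k,j})$ satisfy

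$$
\mathbb E[z^r_{k,j}\mid\mathcal F_{r,j}]=0,\qquad
\mathbb E[\|z^r_{k,j}\|^2\mid\mathcal F_{r,j}]\le\sigma^2,\qquad
\mathbb E[\langle z^r_{k,j},z^r_{l,j}\rangle\mid\mathcal F_{r,j}]=0\quad(k\ne l).
$$

The original paper imposes the first two moment conditions at every $\mathcal F_{r,j}$-measurable parameter; we need them only at the iterates. The initial point may be random, provided that $\Delta_0=\mathbb EL(\theta_0)-L^\star<\infty$. All expectations below are then finite (Appx. A).

### 3.2 The Centered Local Direction

For random arrays $X=(X_k)_{k=1}^K$ and $Y=(Y_k)_{k=1}^K$ of vectors, define

$$
\langle X,Y\rangle_q=\mathbb E\sum_kq_k\langle X_k,Y_k\rangle,\qquad \|X\|_q^2=\langle X,X\rangle_q,\qquad \bar X=\sum_kq_kX_k .
$$

We identify a random vector with the array that repeats it for every client. The map $X\mapsto\bar X$ is then the orthogonal projection onto such arrays.

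Fix a round $r$ and suppress its index. Write $x_{k,j}=\theta^r_{k,j}$ and $G_j=\nabla L(\bar x_j)$, where omitting $k$ denotes the whole array. Define the *offset* $a_j$ and the *centered direction* $v_j$ by

$$
a_{k,j}=\nabla L_k(\bar x_j)-G_j,\qquad h_j=v_j+a_j+z_j. \tag{3}
$$

Substituting the definitions gives

$$
v_{k,j}-G_j=\big[g_k(x_{k,j}+\epsilon_{k,j};\xi_{k,j})-g_k(x_{k,j};\xi_{k,j})\big]+\big[\nabla L_k(x_{k,j})-\nabla L_k(\bar x_j)\big]. \tag{4}
$$

The definition of $L$ and Assumptions 2–3 give

$$
\bar a_j=0,\qquad\|a_j\|_q^2\le\zeta^2,\qquad\|z_j\|_q^2\le\sigma^2,\qquad\|\bar z_j\|_q^2\le q_2\sigma^2. \tag{5}
$$

Since $z_j$ has conditional mean zero, it is orthogonal to $G_j$ and to each $z_s$ with $s<j$. It may be correlated with $v_j$, because the mini-batch is reused.

## 4 STATIONARITY ANALYSIS

**Theorem 1** (Virtual and communicated stationarity)**.** *Let Assumptions 1–3 and Eq. 2 hold, and let $0<\tau\le1/(4\Lambda)$. Set*

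$$
B=\frac{2\Delta_0}{\tau R}+N,\qquad N=4\Lambda^2\rho^2+6\Lambda^2\tau^2\Big(\zeta^2+\frac{\sigma^2}{J}\Big)+2\Lambda\eta q_2\sigma^2 .
$$

*Then the iterates of Eq. 1 satisfy*

$$
\frac1{RJ}\sum_{r=0}^{R-1}\sum_{j=0}^{J-1}\mathbb E\|\nabla L(\bar\theta_{r,j})\|^2\le B,
\qquad
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla L(\theta_r)\|^2\le\frac32B. \tag{6}
$$

*Proof.* Fix a round and put $V=\frac1J\sum_{j<J}\|v_j\|_q^2$.

**Descent.** Since $\bar a_j=0$, we have $\bar x_{j+1}=\bar x_j-\eta(\bar v_j+\bar z_j)$. Apply the smoothness inequality $L(y+d)\le L(y)+\langle\nabla L(y),d\rangle+\frac\Lambda2\|d\|^2$ and take expectations. Using $\langle G_j,z_j\rangle_q=0$ and $\|\bar v_j+\bar z_j\|_q^2\le2\|v_j\|_q^2+2q_2\sigma^2$, we obtain

$$
\begin{aligned}
\frac2\eta\,\mathbb E[L(\bar x_{j+1})-L(\bar x_j)]
&\le-2\langle G_j,v_j\rangle_q+2\Lambda\eta\big(\|v_j\|_q^2+q_2\sigma^2\big)\\
&=\|v_j-G_j\|_q^2-\|G_j\|_q^2-(1-2\Lambda\eta)\|v_j\|_q^2+2\Lambda\eta q_2\sigma^2 .
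\end{aligned}\tag{7}
$$

**Movement.** Eqs. 2 and 4 and the Lipschitz bounds give the first line below, and Pythagoras gives the second:

$$
\begin{aligned}
\|v_j-G_j\|_q^2+2\|G_j-G_0\|_q^2
&\le4\Lambda^2\rho^2+2\Lambda^2\big(\|x_j-\bar x_j\|_q^2+\|\bar x_j-\theta_r\|_q^2\big)\\
&=4\Lambda^2\rho^2+2\Lambda^2\|x_j-\theta_r\|_q^2\\
&\le4\Lambda^2\rho^2+6\Lambda^2\tau^2\big(V+\zeta^2+\sigma^2/J\big).
\end{aligned}\tag{8}
$$

For the third line, write $x_j-\theta_r=-\eta\big(\sum_{s<j}v_s+\sum_{s<j}a_s+\sum_{s<j}z_s\big)$. The first two sums have squared norms at most $J^2V$ and $J^2\zeta^2$ by Cauchy–Schwarz. The last has squared norm at most $J\sigma^2$ by orthogonality.

**Cancellation.** Add Eqs. 7 and 8 and average over $0\le j<J$. The terms $\|v_j-G_j\|_q^2$ cancel. Because $\Lambda\eta\le\Lambda\tau\le\frac14$, the coefficient of $V$ on the right is $6\Lambda^2\tau^2+2\Lambda\eta-1\le\frac38+\frac12-1<0$. Dropping this term leaves

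$$
\frac1J\sum_{j<J}\Big(\|G_j\|_q^2+2\|G_j-G_0\|_q^2\Big)\le\frac2\tau\,\mathbb E[L(\theta_r)-L(\theta_{r+1})]+N. \tag{9}
$$

Averaged over rounds, the right side telescopes to at most $B$. Each summand on the left is at least $\|G_j\|_q^2$, which proves the first bound. It is also at least $\frac23\|G_0\|_q^2$, by $\|b+c\|^2\le\frac32\|b\|^2+3\|c\|^2$. Since $G_0=\nabla L(\theta_r)$, this proves the second. □

**Corollary 2** (Exact local gradients)**.** *Let Assumptions 1–2 and Eq. 2 hold, and let $0<\tau\le1/(4\Lambda)$. If $g_k(\cdot\,;\xi)=\nabla L_k$, then every trajectory of Eq. 1 satisfies*

$$
\frac1R\sum_{r=0}^{R-1}\|\nabla L(\theta_r)\|^2\le\frac{3(L(\theta_0)-L^\star)}{\tau R}+6\Lambda^2\rho^2+9\Lambda^2\tau^2\zeta^2 . \tag{10}
$$

*Proof.* Regard the realized initial point and perturbations as deterministic. Assumption 3 then holds with $\sigma=0$, and the second bound in Eq. 6 applies. □

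**Rate and scope.** A minimum is at most an average, so the best-iterate bounds follow as well. All bounds are uniform over the class weights of `FalOTS`, which enter only through the perturbation. For fixed $J$, choosing $\eta$ and $\rho$ proportional to $R^{-1/2}$ gives $B=O(R^{-1/2})$. As in the original results, every client participates and takes the same number of steps.

## 5 COMPARISON

**Strength of the bounds.** Tab. 2 shows that our results imply all three original statements, term by term and on a larger step-size range.

Table 2: Step-size limits and coefficients. Theorems 6 and 11 and Corollary 12 are from Anonymous (2026).

| Setting | Result | Max. $\Lambda\tau$ | $\frac{\Delta_0}{\tau R}$ | $\Lambda^2\rho^2$ | $\Lambda^2\tau^2\zeta^2$ | $\Lambda^2\tau^2\sigma^2$ | $\Lambda\eta q_2\sigma^2$ |
|---|---|:-:|:-:|:-:|:-:|:-:|:-:|
| Exact | Theorem 6 | 1/8 | 4 | 20 | 54 | – | – |
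| | Corollary 2 (ours) | 1/4 | 3 | 6 | 9 | – | – |
| Stochastic, virtual | Theorem 11 | 1/8 | 2 | 10 | 20 | 20 | 4 |
| | Theorem 1 (ours) | 1/4 | 2 | 4 | 6 | $6/J$ | 2 |
| Stochastic, server | Corollary 12 | 1/8 | 5 | 24 | 56 | 56 | 10 |
| | Theorem 1 (ours) | 1/4 | 3 | 6 | 9 | $9/J$ | 3 |

**Steps removed from the original proof.** Anonymous (2026) solves three self-bounding inequalities for maximal drift: its Eq. 29, its Eq. 55, and one inside Corollary 12. It also uses a round-gradient approximation lemma, two descent calculations, and a further absorption to pass to server models. Our proof has one descent calculation and checks the sign of one coefficient. It never needs a bound on drift, or on $V$, in terms of the problem constants. Server models need no second movement estimate, since disagreement and movement of the average are the two orthogonal components of $x_j-\theta_r$.

**The unperturbed case.** For $\rho=0$ and equal weights, a bound of the same order for virtual averages follows from Theorem 1 of Yu et al. (2019) with zero momentum. It holds for $\Lambda\tau\le1/6$, with coefficients $2$, $9$, $4/J$ and $1$ in the applicable columns of Tab. 2. The rate and the factor $1/J$ are therefore known in that case, with smaller noise constants. That analysis bounds gradient disagreement by model disagreement (its Lemma 2) and must then solve for the latter. Adapting it to SAM would retain this stage and would still leave server models to be treated. Eqs. 7–9 dispense with both tasks.

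## 6 RELATED WORK

**Local SGD.** Tracking a virtual average is standard (Stich, 2019; Yu et al., 2019). The closest precedents for our cancellation are the homogeneous analyses of Zhou & Cong (2018) and Wang & Joshi (2018). Lemma C.1 of Fradin et al. (2025) also retains a negative term for each client in that setting. Haddadpour & Mahdavi (2019) treat different objectives by bounding the ratio of the mean squared local gradient to the squared global gradient. Under Assumption 2, this ratio can be infinite. Our centered direction has the form of the control-variate directions in SVRG (Johnson & Zhang, 2013) and `SCAFFOLD` (Karimireddy et al., 2020). Our contribution is to use this centering only inside the proof, so that the homogeneous cancellation applies to the unmodified heterogeneous algorithm and controls both kinds of iterate at once.

**Convergence of SAM.** Qu et al. (2022) analyze federated SAM. Si & Yun (2023) show that a constant radius can leave a stationarity error of order $\rho^2$, even on one machine. Yuan et al. (2026) allow mini-batch reuse in the federated setting, but also assume a uniform second-moment bound on the gradients. We follow Anonymous (2026) in centering the noise at the unperturbed iterate and controlling the first bracket of Eq. 4 by mini-batch smoothness.

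## 7 CONCLUSION

We proved the stationarity guarantees of `FalOTS` by adding a descent inequality to a movement inequality. Centering the local directions makes the first pay for the second, which removes the drift recursions and improves the constants. Partial participation is not covered, because the offsets of the sampled clients need not average to zero.

## REFERENCES

Anonymous. FalOTS: Orthogonal target-aware SAM for federated active learning under global class imbalance. Submission to ICLR 2027; see also *arXiv:2612.12503*, 2026.

Pierre Foret, Ariel Kleiner, Hossein Mobahi, and Behnam Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In *ICLR*, 2021.

Adrien Fradin, Peter Richtárik, and Alexander Tyurin. Local SGD and federated averaging through the lens of time complexity. *arXiv:2509.23207*, 2025.

Farzin Haddadpour and Mehrdad Mahdavi. On the convergence of local descent methods in federated learning. *arXiv:1910.14425*, 2019.

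Rie Johnson and Tong Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*, 2013.

Sai Praneeth Karimireddy, Satyen Kale, Mehryar Mohri, Sashank Reddi, Sebastian Stich, and Ananda Theertha Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

Brendan McMahan, Eider Moore, Daniel Ramage, Seth Hampson, and Blaise Aguera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

Zhe Qu, Xingyu Li, Rui Duan, Yao Liu, Bo Tang, and Zhuo Lu. Generalized federated learning via sharpness aware minimization. In *ICML*, 2022.

Dongkuk Si and Chulhee Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *arXiv:2306.09850*, 2023.

Sebastian U. Stich. Local SGD converges fast and communicates little. In *ICLR*, 2019.

Jianyu Wang and Gauri Joshi. Cooperative SGD: A unified framework for the design and analysis of communication-efficient SGD algorithms. *arXiv:1808.07576*, 2018.

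Hao Yu, Rong Jin, and Sen Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. In *ICML*, 2019.

Liyang Yuan, Yibo Yang, and Dandan Guo. FedFFT: Taming client drift in federated SAM via spectral perturbation filtering. *arXiv:2607.04170*, 2026.

Fan Zhou and Guojing Cong. On the convergence properties of a K-step averaging stochastic gradient descent algorithm for nonconvex optimization. In *IJCAI*, 2018.

## APPENDIX

**Appendix Overview.**

- **Finiteness of Expectations** (Appendix A): checks the integrability used in Sec. 4.
- **One-Step Comparison with SAM** (Appendix B): reproves the first-order result of Anonymous (2026), which is independent of the stationarity theorems.

## A Finiteness of Expectations

Smoothness and the lower bound on $L$ give $\|\nabla L(\theta_0)\|^2\le2\Lambda(L(\theta_0)-L^\star)$. By Assumption 2, every $\nabla L_k(\theta_0)$ is therefore square integrable. Moreover,

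$$
\|h^r_{k,j}\|\le\|\nabla L_k(\theta_0)\|+\Lambda\|\theta^r_{k,j}-\theta_0\|+\|z^r_{k,j}\|+\sqrt2\Lambda\rho .
$$

By induction over the steps, all directions and all displacements from $\theta_0$ are square integrable. Smoothness then makes the gradients in Sec. 4 square integrable and the values $L(\bar\theta_{r,j})$ integrable.

## B One-Step Comparison with SAM

For completeness, we prove Proposition 4 and Eq. 15 of Anonymous (2026). One integral replaces the two Taylor expansions used there. The passage to the target risk is essentially the original argument.

Fix $\theta$ and vectors $\widehat g,u$ of norm at most one. Let $p_s=\theta+\rho\widehat g+su$ for $0\le s\le\rho$. The SAM and `FalOTS` updates are $\theta_S=\theta-\eta\nabla L(p_0)$ and $\theta_F=\theta-\eta\nabla L(p_\rho)$.

**Proposition 3** (One-step comparison)**.** *Let $L$ be $C^2$ with an $M_H$-Lipschitz Hessian on a convex open set containing $\theta,p_0,p_\rho$, and put $H=\nabla^2L(\theta)$. Then*

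$$
\|\theta_F-\theta_S+\eta\rho Hu\|\le\tfrac32M_H\eta\rho^2. \tag{11}
$$

*Suppose also that $\|\nabla L(p_s)\|\le B_L$ and $\|\nabla^2L(p_s)\|_{\rm op}\le M_L$ for $0\le s\le\rho$. Let the target risk $L_{\rm tgt}$ have an $M_{\rm tgt}$-Lipschitz gradient on a convex open set containing $\theta,\theta_S,\theta_F$, and put $t=\nabla L_{\rm tgt}(\theta)$. Then*

$$
\big|L_{\rm tgt}(\theta_F)-L_{\rm tgt}(\theta_S)+\eta\rho\langle t,Hu\rangle\big|\le\tfrac32M_H\|t\|\eta\rho^2+M_{\rm tgt}B_LM_L\eta^2\rho . \tag{12}
$$

*Proof.* The difference of the updates is $d=\theta_F-\theta_S=-\eta\int_0^\rho\nabla^2L(p_s)u\,ds$. Since $\|p_s-\theta\|\le\rho+s$, replacing the Hessian by $H$ changes $d$ by at most $\eta M_H\int_0^\rho(\rho+s)\,ds=\frac32M_H\eta\rho^2$. This is Eq. 11.

By the mean value theorem, $L_{\rm tgt}(\theta_F)-L_{\rm tgt}(\theta_S)=\langle\nabla L_{\rm tgt}(y),d\rangle$ for some $y$ between the updates. We have $\|y-\theta\|\le\eta B_L$, and the integral gives $\|d\|\le\eta\rho M_L$. Replacing $\nabla L_{\rm tgt}(y)$ by $t$ therefore costs at most $M_{\rm tgt}B_LM_L\eta^2\rho$. Applying Eq. 11 to $\langle t,d\rangle$ yields Eq. 12. □

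In particular, for $\rho>0$, the `FalOTS` update has strictly smaller target risk than the SAM update whenever $\langle t,Hu\rangle>\frac32M_H\|t\|\rho+M_{\rm tgt}B_LM_L\eta$.
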